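\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}

\title{\bf\Large Markov Switching Component GARCH Model:\\ Forecasting Against Any Number of Exogenous GARCH Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov switching component GARCH model was proposed on the evidence that it forecasts better than a two-state Markov switching GARCH model. This paper asks whether more regimes can remove the advantage. The data follow the component model with positive coefficients and Gaussian or Student innovations (more than four degrees of freedom). A competitor is any model with the same innovation law whose variance is affine in past squared returns, with nonnegative random coefficients independent of the innovations. We prove that, if the second moment is bounded and the components differ in some regime, the predictive distributions of all competitors stay a fixed average distance from the true ones. Under a stability condition in each regime and a nondegeneracy condition on the ARCH coefficients, the least loss of logarithmic score has exact order $\delta^2$ when the components differ by a small $\delta$, and exact order $\tau$ when volatility has a long memory length $1/\tau$. Variance forecasts behave in the opposite way. For stationary data with a continuous marginal law, Gaussian switching models without GARCH terms approximate every integrable variance forecast based on past squared returns.

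\medskip
\noindent{\it Keywords}: GARCH models, Markov switching, Component GARCH models, Density forecasting, Relative entropy rate, Persistence.

\noindent{\it Mathematics Subject Classification}: 62M10, 62M20, 60J10, 62B10.
\end{abstract}

\section{Introduction}

In the ARCH and GARCH models of Engle \cite{engle} and Bollerslev \cite{boll}, the conditional variance is an affine function of past squared returns with fixed coefficients. There are two main ways of letting the coefficients move. The first makes them functions of past returns. This gives the smooth transition models of Gonz\'alez-Rivera \cite{gonz} and Lubrano \cite{lub}, and the weighted version, due to Bauwens and Storti \cite{bs}, of the component model of Ding and Granger \cite{ding}.

The second lets a hidden Markov chain choose the coefficients; see Cai \cite{cai}, Hamilton and Susmel \cite{hs}, Haas, Mittnik and Paolella \cite{haas}, Bauwens, Preminger and Rombouts \cite{bpr}, and Krabbe \cite{krabbe} for recent likelihood theory. Alemohammad, Rezakhah and Alizadeh \cite{ara} combined the two mechanisms in the Markov switching component GARCH (MS-CGARCH) model. Their main claim is that it forecasts better than the Markov switching GARCH (MS-GARCH) model. The evidence, there and in their sequel \cite{ara2}, is numerical and uses two regimes. It leaves open whether the components are needed at all, or only stand in for further regimes.

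There are good reasons to suspect the latter. Parameter shifts imitate GARCH persistence \cite{ll,ms}, and switching models with very many states forecast well \cite{cf}. Tests aimed at threshold effects also detect Markov switching, and conversely \cite{carr}. Hidden Markov models approximate every stationary process on a finite alphabet \cite{kgk}, and mixtures of normal regressions approximate wide classes of conditional densities \cite{norets}. The filter of a switching model is itself nonlinear in the returns, and Shephard \cite{shep} showed that filtering an exogenous volatility can produce a GARCH-type recursion exactly. The closest results that we know in the other direction concern particular competitors. Nelson and Foster \cite{nf} computed the errors of individual ARCH filters near a diffusion limit, and Wang \cite{wang} separated GARCH statistically from its diffusion limit. We know of no earlier lower bound that is uniform over switching GARCH models with arbitrarily many regimes.

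In this paper we prove such bounds, for positive coefficients and Gaussian or Student innovations shared by model and competitor. The competitor may have any number of regimes, any number of lags, any exogenous switching law and any prior on its parameters. The results are as follows.
\begin{itemize}
\item If the second moment is bounded, the loss of the competitors is bounded away from zero if and only if the two components differ in some regime (Theorem \ref{gap}).
\item If the components differ by $\delta\to0$, every regime is stable, and the first component has the larger ARCH coefficient in every regime, the least loss has order $\delta^2$. Unlimited regimes gain at most a constant factor over the ordinary MS-GARCH model with the original chain (Theorem \ref{weak}).
\item If the memory length is $1/\tau\to\infty$, every regime is stable, and the average ARCH coefficients of the components differ, the least loss has order $\tau$ (Theorem \ref{pers}). The components then differ only by $O(\tau)$, so one might have expected $\tau^2$.
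\end{itemize}
The third result is the hardest. It rests on a limit theorem valid for all exogenous arrays of ARCH coefficients, with no stationarity or moment condition on them (Proposition \ref{orth}). The three results concern density forecasts. Theorem \ref{var} shows that, for stationary data and Gaussian competitors, variance forecasts alone admit no such bound.

Section 2 defines the model and its competitors, and Section 3 collects the statistical properties that we need. Section 4 compares the forecasts, and Section 5 treats persistent volatility. Section 6 returns to the parameter values of \cite{ara}, and Section 7 gives the conclusion.

\section{Markov Switching Component GARCH Model and Its Competitors}

Let $\{\eps_t\}$ be iid with unit variance and density $f$, where $f$ is either normal or a rescaled Student density with $\nu>4$ degrees of freedom. Put $f_v(y)=v^{-1/2}f(y/\sqrt v)$. Let $\{Z_t\}$ be an irreducible aperiodic Markov chain on $\{1,\dots,K\}$, $K\ge1$, independent of $\{\eps_t\}$, with transition probabilities $p_{ij}$ and started from its stationary law $\pi$. The MS-CGARCH model is
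\begin{equation}\label{model}
y_t=\eps_t\sqrt{H_{t,Z_t}},\qquad H_{t+1,j}=g_j(y_t,H_{t,j}),\qquad t\ge1,
\end{equation}
where $H_1\in(0,\infty)^K$ is fixed and
\begin{align*}
g_j(y,v)&=w_j(y)(a_{0j}+a_{1j}y^2+a_{2j}v)+(1-w_j(y))(b_{0j}+b_{1j}y^2+b_{2j}v),\\
w_j(y)&=\frac{1-e^{-\gamma_j|y|}}{1+e^{-\gamma_j|y|}}=\tanh(\gamma_j|y|/2).
\end{align*}
Throughout, all $a_{ij}$, $b_{ij}$ and $\gamma_j$ are positive. Normal innovations give the model of \cite{ara}, where fat tails are proposed as an extension. We write $a_j=(a_{0j},a_{1j},a_{2j})$, $b_j=(b_{0j},b_{1j},b_{2j})$, and $H_t=(H_{t,1},\dots,H_{t,K})$.

The vector $H_t$ is a function of $\mathcal I_{t-1}=(y_1,\dots,y_{t-1})$. Let $\alpha^{(t)}$ be the conditional law of $Z_t$ given $\mathcal I_{t-1}$. Let $P_m^{\alpha,h}$ be the law of $m$ observations of the model started from $Z_1\sim\alpha$ and $H_1=h$. Given $\mathcal I_{t-1}$, the next $m$ observations have this law with $(\alpha,h)=(\alpha^{(t)},H_t)$.

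The class $\G$ of competitors consists of the laws of all sequences
\begin{equation}\label{rival}
y_t=\eps_t\sqrt{V_t},\qquad V_t=c_t+\sum_{s<t}c_{ts}y_s^2,
\end{equation}
where $\mathbf c=(c_t,c_{ts})$ is any random array with $c_t>0$ and $c_{ts}\ge0$ that is independent of $\{\eps_t\}$. We write $\G_m$ for the corresponding laws of $(y_1,\dots,y_m)$.

Iterating the recursions shows that $\G$ contains the zero-mean MS-GARCH models of every order and every number of regimes, in both the parallel form of \cite{haas} and the path dependent form of \cite{bpr}. It contains component models with constant weights, GARCH models with arbitrary deterministic breaks, and stochastic volatility models without leverage. It is closed under mixing, so it contains the Bayesian forecaster for any prior on these models. Models whose coefficients or transition probabilities depend on past returns, such as those of Gray \cite{gray} and Klaassen \cite{kla}, are not of the form (\ref{rival}).

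\begin{remark}\label{cond}
If $Q\in\G$, the conditional law under $Q$ of $(y_t,\dots,y_{t+m-1})$ given $\mathcal I_{t-1}$ belongs to $\G_m$. Indeed, conditioning changes the law of $\mathbf c$ but leaves it independent of the future innovations, and the observed squares are absorbed into the intercepts.
\end{remark}

Let $p$ and $q$ denote densities under (\ref{model}) and under $Q$. The loss of logarithmic score per observation, with the expectation taken under (\ref{model}), is
\[
D_n(Q)=\frac1n\sum_{t=1}^nE\log\frac{p(y_t|\mathcal I_{t-1})}{q(y_t|\mathcal I_{t-1})}.
\]
Thus $nD_n(Q)$ is the Kullback--Leibler divergence (KL) between the laws of $(y_1,\dots,y_n)$. The least loss is
\[
\Delta=\liminf_{n\to\infty}\ \inf_{Q\in\G}D_n(Q).
\]
The competitor may therefore depend on $n$ and on the true parameters.

\begin{remark}\label{block}
Suppose that $P(H_t\in\B)\ge1/2$ for all $t$. Suppose also that $P_m^{\alpha,h}$ is at total variation distance at least $c$ from $\G_m$ for all $\alpha$ and all $h\in\B$. Then $\Delta\ge c^2/m$. This follows from the chain rule for KL over blocks of length $m$, Remark \ref{cond} and Pinsker's inequality.
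\end{remark}

The letters $c$ and $C$ without indices denote positive constants that may change from line to line. They never depend on time, on the competitor, or on the small parameters $\delta$ and $\tau$.

\section{Statistical Properties of the Model}

\subsection{Stability}

Put $\hat a_{ij}=\max(a_{ij},b_{ij})$ and $\check a_{ij}=\min(a_{ij},b_{ij})$. We say that every regime is stable if
\begin{equation}\label{S}
\hat a_{1j}+\hat a_{2j}<1,\qquad j=1,\dots,K.
\end{equation}
In that case choose constants
\[
0<\underline h\le\min_j\min\Big\{H_{1,j},\frac{\check a_{0j}}{1-\check a_{2j}}\Big\},\qquad
\bar h\ge\max_j\max\Big\{H_{1,j},\frac{\hat a_{0j}}{1-\hat a_{1j}-\hat a_{2j}}\Big\}.
\]
Define $\hat H_1=H_1$ and
\begin{equation}\label{dom}
\hat H_{t+1,j}=\hat a_{0j}+\hat a_{1j}\eps_t^2\hat H_{t,Z_t}+\hat a_{2j}\hat H_{t,j}.
\end{equation}
By induction, $\underline h\le H_{t,j}\le\hat H_{t,j}$ and $E(\hat H_{t,j}|Z)\le\bar h$, where $Z$ is the whole path of the chain. Markov's inequality gives
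\begin{equation}\label{box}
P(H_t\in\B)\ge\tfrac12,\qquad \B=[\underline h,2K\bar h]^K.
\end{equation}

We also need the bound
\begin{equation}\label{kl}
\KL(f_v\|f_{v'})\le C\,\frac{(v-v')^2}{vv'}.
\end{equation}
Put $x=v/v'$. In the normal case the left side is $(x-1-\log x)/2\le(x-1)^2/(2x)$. In the Student case $\log f_v(y)$ has a bounded second derivative in $\log v$, so the left side is at most $C\log^2x\le C(x-1)^2/x$.

Now let $\tilde H_{t,j}$ be any positive functions of $\mathcal I_{t-1}$. Let $\tilde q$ be the density of $n$ observations from $y_t=\eps_t\tilde H_{t,Z_t}^{1/2}$. Comparing the joint laws of $(y,Z)$ and then discarding $Z$, we get
\begin{equation}\label{comp}
\KL(p\|\tilde q)\le C\sum_{t=1}^n\sum_{j=1}^KE\,\frac{(H_{t,j}-\tilde H_{t,j})^2}{H_{t,j}\tilde H_{t,j}}.
\end{equation}

\subsection{Test functions}

We say that a function has a \emph{cusp} if it equals $\Gamma_0(y)+\Gamma_1(|y|)$, where $\Gamma_0$ is even, $\Gamma_1$ is odd, both are real analytic on $\mathbb R$, and $\Gamma_1\not\equiv0$. Such a function is not analytic at $0$, because the first nonzero Taylor term of $\Gamma_1$ contributes an odd power of $|y|$. Since $\tanh$ is odd, $g_j(\cdot,v)$ has a cusp unless
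\begin{equation}\label{nocusp}
a_{1j}=b_{1j}\quad\text{and}\quad a_{0j}+a_{2j}v=b_{0j}+b_{2j}v.
\end{equation}

For $h$ in a box $[h_-,h_+]^K\subset(0,\infty)^K$, put
\[
\Pi_h(v)=\prod_{j=1}^K\Big(1-\frac{\sin\log(v/h_j)}{\log(v/h_j)}\Big),\qquad \mathcal J=[h_-/2,2h_+].
\]
The following hold uniformly in $h$. The function $\Pi_h$ is nonnegative and bounded. On $\mathcal J$ it is comparable to $\prod_j(v-h_j)^2$, and off $\mathcal J$ it is at least $c$. In particular $\Pi_h(v)\le C(v-h_j)^2$ for every $j$ and $v$. Functions with double zeros at the atoms are a classical device for finite mixtures; see Lindsay \cite{lind}.

The function $\chi(u)=E|\eps_1|^{2iu}$ is an exponential times a product of gamma functions, so it has no real zeros. Hence a mixture of the densities $f_v$ determines its mixing law, as in Teicher \cite{teich}.

\begin{lemma}\label{test}
Let $\mathcal F$ be a family of functions with a cusp whose restrictions to $[-1,1]$ are uniformly Lipschitz and form a compact subset of $C[-1,1]$. For $h\in[h_-,h_+]^K$ and $\Gamma\in\mathcal F$ there are functions $\psi_h$, $\rho_h$ and $s=s_{h,\Gamma}$, bounded by $C$, such that for all $v>0$
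\begin{align}
E\psi_h(\sqrt v\eps_1)&=\Pi_h(v),\label{psi}\\
|E\rho_h(\sqrt v\eps_1)-v|&\le C(1+v)\Pi_h(v),\label{rho}\\
|Es(\sqrt v\eps_1)|+|E\eps_1^2s(\sqrt v\eps_1)|&\le C\,\Pi_h(v).\label{probe}
\end{align}
The function $s$ is $C$-Lipschitz, vanishes off $[-1,1]$, and satisfies $\int s\Gamma\,dy=1$. The functions $\psi_h(y)$ and $\rho_h(y)$ are measurable in $(h,y)$, and $C$ does not depend on $(h,\Gamma)$.
\end{lemma}

\begin{proof}
Since $\sin x/x=\frac12\int_{-1}^1e^{iux}du$, we have $\Pi_h(v)=\int v^{iu}\sigma_h(du)$ for a complex measure $\sigma_h$ on $[-K,K]$ of total variation at most $2^K$. Take $\psi_h(y)=\mathrm{Re}\int|y|^{2iu}\chi(u)^{-1}\sigma_h(du)$ for $y\neq0$. This gives (\ref{psi}).

Put $\tilde f=f$ in the normal case and $\tilde f(y)=(\nu-2+y^2)f(y)/(\nu-1)$ in the Student case. In both cases $\tilde f'(y)=-yf(y)$. Let $\tilde f_v(y)=v^{-1/2}\tilde f(y/\sqrt v)$. For bounded $s$ with compact support put $k(v)=\int s\tilde f_v\,dy$. Differentiation gives
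\begin{equation}\label{stein}
E\eps_1^2s(\sqrt v\eps_1)=k(v)+2vk'(v),\qquad Es(\sqrt v\eps_1)=k(v)-\frac{2v}{\nu-2}k'(v),
\end{equation}
where the last term is absent in the normal case.

The functions $\partial_v^r\tilde f_v$, for distinct pairs $(r,v)$, are linearly independent on $[-1,1]$. Indeed, near $0$ we have $\tilde f_v(y)=\sum_nt_nv^{-n-1/2}y^{2n}$ with every $t_n\ne0$. A nontrivial relation would give $\sum_iP_i(n)v_i^{-n}=0$ for all $n\geq0$, with distinct $v_i$ and polynomials $P_i$ not all zero. This is impossible. The same argument applies to $f$.

List the nodes $h_1,\dots,h_K$, each three times. Form the $3K$ successive divided differences of $v\mapsto\tilde f_v$ at these nodes. They are analytic in $y$ and linearly independent. They depend continuously on $h$ in $C^1[-1,1]$, also where some $h_j$ coincide. So their Gram matrix in $L^2((1-y^2)_+dy)$ has a uniformly bounded inverse.

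Let $\Gamma^\perp$ be $\Gamma$ minus its orthogonal projection on their span. It is nonzero because $\Gamma$ is not analytic at $0$. By compactness, $\|\Gamma^\perp\|\ge c$. Put
\[
s(y)=(1-y^2)_+\,\Gamma^\perp(y)/\|\Gamma^\perp\|^2 .
\]
This function is uniformly Lipschitz and $\int s\Gamma\,dy=1$. The corresponding $k$ vanishes at the nodes with their multiplicities. Thus $k(v)=\prod_j(v-h_j)^3k_1(v)$, where $k_1$ and $k_1'$ are divided differences of $k$ and so are uniformly bounded on $\mathcal J$. Hence $|k|+|k'|\le C\Pi_h$ on $\mathcal J$, and (\ref{stein}) gives (\ref{probe}) there. Off $\mathcal J$, (\ref{probe}) holds because $\Pi_h\ge c$.

Finally, take $\rho_h$ in the span of the divided differences of $v\mapsto f_v1_{[-1,1]}$, chosen so that $v\mapsto\int\rho_hf_v\,dy$ has the same divided differences at the nodes as $v\mapsto v$. This is a linear system with a continuous invertible Gram matrix. The same factorization, applied to $\int\rho_hf_v\,dy-v$, gives (\ref{rho}).
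\end{proof}

\section{Forecasting}

\subsection{Arbitrary components}

Let $d_t(Q)$ be the supremum distance between the distribution functions of $y_t$ given $\mathcal I_{t-1}$ under (\ref{model}) and under $Q$. It is the largest coverage error, over all levels, of the value-at-risk forecasts issued by $Q$.

\begin{theorem}\label{gap}
Let $\{y_t\}$ follow (\ref{model}) with $\sup_tEy_t^2<\infty$. Then $\Delta>0$ if and only if $a_j\ne b_j$ for some $j$. In that case there is $c>0$ such that
\begin{equation}\label{kolm}
Ed_t(Q)+Ed_{t+1}(Q)\ge c\qquad\text{for all }Q\in\G\text{ and all }t\ge2.
\end{equation}
\end{theorem}

\begin{proof}
If $a_j=b_j$ for all $j$, the model belongs to $\G$ and $\Delta=0$. Suppose that $a_k\ne b_k$. By the inequalities of Pinsker and Jensen it is enough to prove (\ref{kolm}).

\emph{Step 1: a compact set of states.} Choose $r$ such that all $r$-step transition probabilities are positive. Since $H_{t+r,j}\ge\check a_{2j}^{\,r}H_{t,j}$, we have $EH_{t,j}\le CEy_{t+r}^2$. The $H_{t,j}$ are also bounded below, so $\{H_t\}$ is tight in $(0,\infty)^K$.

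At most one value $v=v_0$ satisfies (\ref{nocusp}) for $j=k$. The function $g_k(\cdot,v)$ is analytic and unbounded on $(0,\infty)$. So the law of $g_k(\sqrt{h_i}\eps_1,h_k)$ has no atoms, and it is weakly continuous in $h$. Together with tightness, this gives $\sup_{t\ge2}P(|H_{t,k}-v_0|\le\eta)\to0$ as $\eta\to0$.

The variable $\sum_i\alpha_i^{(t)}p_{ik}$ lies in $[0,1]$ and has mean $\pi_k$. It is therefore at least $\pi_k/2$ with probability at least $\pi_k/2$. Hence there is a compact set $\mathcal C$ of pairs $(\alpha,h)$ such that
\[
P\big((\alpha^{(t)},H_t)\in\mathcal C\big)\ge\pi_k/4\qquad(t\ge2),
\]
and on $\mathcal C$ we have $\sum_i\alpha_ip_{ik}>0$ and $g_k(\cdot,h_k)$ has a cusp.

By Remark \ref{cond}, it remains to bound $d_1+Ed_2$ from below when $P_2^{\alpha,h}$, $(\alpha,h)\in\mathcal C$, is compared with a member of $\G_2$. Suppose instead that this quantity tends to zero along $(\alpha^n,h^n)\to(\alpha,h)\in\mathcal C$ and $Q^n\in\G_2$.

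\emph{Step 2: passage to the limit.} Under $Q^n$ write $V_1=v$ and $V_2=\omega+\kappa y_1^2$. The laws of $y_1$ converge weakly to a law with a density, so $\log v=\log y_1^2-\log\eps_1^2$ is tight. Along a subsequence it converges in law. The densities of $y_1$ then converge at every $y_1\ne0$, and in $L^1$ by Scheff\'e's lemma. Since also $Ed_2\to0$, the joint distribution functions converge. Thus $Q^n\Rightarrow P_2^{\alpha,h}$.

It follows that $\log V_2$ is tight, and so are $\omega\le V_2$ and $\kappa\le V_2/y_1^2$. Let $\mu$ be a limit law of $(v,\omega,\kappa)$ on $(0,\infty)\times[0,\infty)^2$. If this triple has law $\mu$ and is independent of the innovations, then
\[
y_1=\eps_1\sqrt v,\qquad y_2=\eps_2\sqrt{\omega+\kappa y_1^2}
\]
has exactly the law $P_2^{\alpha,h}$.

\emph{Step 3: contradiction.} Scale mixtures are identifiable. So, for almost every $y$, the law of $\omega+\kappa y^2$ given $y_1=y$ is carried by the points $g_j(y,h_j)$, $j\le K$, and gives positive mass to $g_k(y,h_k)$. Because $f>0$, the law of $(v,\omega,\kappa)$ given $y_1=y$ is equivalent to $\mu$.

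By Fubini's theorem, for $\mu$-almost every triple the function $\omega+\kappa y^2$ agrees with some $g_j(y,h_j)$ on a set of $y>0$ of positive measure. By analyticity they agree everywhere, so this $g_j$ has no cusp. Thus, for almost every $y$, the number $g_k(y,h_k)$ equals $g_j(y,h_j)$ for some $j$ without a cusp. By analyticity again, $g_k(\cdot,h_k)$ has no cusp. This contradicts the choice of $\mathcal C$.
\end{proof}

\subsection{Nearly equal components}

Fix the chain, $H_1$, the $\gamma_j$, and vectors $b_j$ with $b_{1j}+b_{2j}<1$. Let
\begin{equation}\label{dfam}
a_j=b_j+\delta(u_{0j},u_{1j},u_{2j}),\qquad u_{1j}>0\text{ for all }j,
\end{equation}
with fixed $u_{ij}$. For small $\delta>0$, condition (\ref{S}) holds and the box in (\ref{box}) can be chosen independent of $\delta$. Let $Q_0$ be the MS-GARCH model with the same chain, the same $H_1$ and coefficients $b_j$.

\begin{theorem}\label{weak}
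For the family (\ref{dfam}) and all sufficiently small $\delta>0$,
\[
c\,\delta^2\le\Delta\le\sup_nD_n(Q_0)\le C\delta^2 .
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $\alpha$ and $h\in\B$. Write $g_j(y,h_j)=\ell_j(y)+\delta e_j(y)$, where
\[
\ell_j(y)=b_{0j}+b_{1j}y^2+b_{2j}h_j,\qquad e_j(y)=w_j(y)(u_{0j}+u_{1j}y^2+u_{2j}h_j).
\]
The function $\Gamma=\sum_{i,j}\alpha_ip_{ij}f_{h_i}e_j$ is an odd analytic function of $|y|$ and is positive for large $y$. So it has a cusp. These functions form a compact family as $(\alpha,h)$ varies. Apply Lemma \ref{test} to this family and to a box containing $\B$ and all the vectors $\ell(y)=(\ell_j(y))_j$ with $|y|\le1$ and $h\in\B$. With $s=s_{h,\Gamma}$, put
\[
T_1=s(y_1)\rho_{\ell(y_1)}(y_2),\qquad T_2=\psi_h(y_1)+1_{\{|y_1|\le1\}}\psi_{\ell(y_1)}(y_2),
\]
where $T_1=0$ if $|y_1|>1$. Both statistics are uniformly bounded.

Consider a competitor with nonrandom coefficients, $V_1=v$ and $V_2=\omega+\kappa y_1^2$. By (\ref{psi}),
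\[
ET_2=\Pi_h(v)+E\big[1_{\{|y_1|\le1\}}\Pi_{\ell(y_1)}(V_2)\big].
\]
We claim that $ET_1\le M\,ET_2$ for a uniform constant $M$. If $v\notin\mathcal J$, then $ET_2\ge c$ and the claim follows from boundedness. The same holds if $v\in\mathcal J$ and $\omega+\kappa>8h_+$, because then $V_2\notin\mathcal J$ whenever $1/2\le|y_1|\le1$. In the remaining case $v$, $\omega$ and $\kappa$ are bounded, and (\ref{rho}) and (\ref{probe}) give
\[
|ET_1|\le\big|\omega Es(y_1)+\kappa vE\eps_1^2s(y_1)\big|+C\,ET_2\le C\,ET_2 .
\]
This proves the claim. Averaging over the coefficients, $T=T_1-MT_2$ has $E_QT\le0$ for every $Q\in\G_2$.

Under $P_2^{\alpha,h}$, given $Z_1=i$ and $Z_2=j$, the two variances are $h_i$ and $V_2=\ell_j(y_1)+\delta e_j(y_1)$. Here $\Pi_h(h_i)=0$, and $\Pi_{\ell(y_1)}(V_2)\le C\delta^2$ for $|y_1|\le1$. Also $\int s\ell_jf_{h_i}\,dy=0$ by (\ref{probe}). Therefore
\[
ET=E[s(y_1)V_2]+O(\delta^2)=\delta\int s\Gamma\,dy+O(\delta^2)=\delta+O(\delta^2).
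\]
So $P_2^{\alpha,h}$ is at total variation distance at least $c\delta$ from $\G_2$, and Remark \ref{block} applies.

\emph{Upper bound.} Let $\tilde H_t$ be the variances that $Q_0$ computes from the data. They are bounded below. Since all coefficients are bounded below,
\[
|H_{t+1,j}-\tilde H_{t+1,j}|\le b_{2j}|H_{t,j}-\tilde H_{t,j}|+C\delta H_{t+1,j}.
\]
Iterating, and using $H_{t,j}\ge\check a_{2j}^{\,r}H_{t-r,j}$, we get
\[
\frac{|H_{t,j}-\tilde H_{t,j}|}{(H_{t,j}\tilde H_{t,j})^{1/2}}\le C\delta\sum_{r=0}^{t-1}\big(b_{2j}\check a_{2j}^{-1/2}\big)^rH_{t-r,j}^{1/2}.
\]
As $\delta\to0$, $b_{2j}\check a_{2j}^{-1/2}\to b_{2j}^{1/2}<1$. Since $EH_{t,j}\le\bar h$, the right side has $L^2$ norm at most $C\delta$. Now use (\ref{comp}).
\end{proof}

\subsection{Forecasting the variance alone}

The comparison in \cite{ara} uses errors of variance forecasts. We show that this criterion cannot separate the models when the number of regimes and their variances are unrestricted. A \emph{pure switching model} is a member of $\G$ in which $V_t$ is a function of the current state of a stationary, irreducible, aperiodic finite Markov chain.

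\begin{theorem}\label{var}
Let $\{y_t\}_{t\in\mathbb Z}$ be any strictly stationary sequence with a continuous marginal law. Let $\sigma_t^2=\Phi(y_{t-1}^2,y_{t-2}^2,\dots)\ge0$ belong to $L^r$, where $1\le r<\infty$. For every $\eta>0$ there is a pure switching model $Q$ with normal innovations such that
\[
\limsup_{t\to\infty}\big\|\mathrm{Var}_Q(y_t|\mathcal I_{t-1})-\sigma_t^2\big\|_r\le\eta .
\]
\end{theorem}

\begin{proof}
Step functions of finitely many lags are dense in $L^r$. So we may assume that $\sigma_t^2=\Phi_0(\iota(y_{t-1}^2),\dots,\iota(y_{t-m}^2))$ with $\Phi_0>0$. Here $\iota(x)=i$ for $x_i<x<x_{i-1}$, and $\infty=x_0>x_1>\dots>x_d=0$. Put $\beta_i=x_1+\dots+x_{i-1}$. The increments of $i\mapsto\beta_i-ix$ are $x_i-x$, so its unique maximizer is $\iota(x)$.

Let $\iota_t$ be iid on $\{1,\dots,d\}$ with probabilities proportional to $i^{-1/2}e^{L\beta_i}$. Given these symbols, and independently over $t$, put $V_t=M$ with probability $\Phi_0(\iota_{t-1},\dots,\iota_{t-m})/M$, and $V_t=1/(2L\iota_t)$ otherwise. For large $M$ this is a pure switching model with state $(\iota_t,\dots,\iota_{t-m},V_t)$. Its variance forecast is within $1/(2L)$ of
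\[
E_Q[\Phi_0(\iota_{t-1},\dots,\iota_{t-m})\,|\,\mathcal I_{t-1}].
\]

Let $t>m$. The likelihood factors before time $t-m$ do not involve $\iota_{t-m},\dots,\iota_{t-1}$. As $M\to\infty$, the factor at each later time $s$ equals $(1+o(1))f_{1/(2L\iota_s)}(y_s)$, uniformly for $y_s$ in bounded sets. The posterior of these $m$ symbols therefore tends, uniformly in the earlier data, to the product law with weights proportional to $\exp\{L(\beta_i-iy_s^2)\}$. As $L\to\infty$, this law concentrates at $\iota_s=\iota(y_s^2)$. Let first $M$ and then $L$ tend to infinity, and use stationarity and bounded convergence.
\end{proof}

The model just constructed has useless density forecasts, which is consistent with Theorem \ref{gap}.

\section{Persistent Volatility}

Fix the chain, $H_1$, the $\gamma_j$, and positive numbers $A_{ij}$ and $B_{ij}$. For small $\tau>0$ let
\begin{equation}\label{tfam}
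a_j=(\tau A_{0j},\,\tau A_{1j},\,1-\tau A_{2j}),\qquad b_j=(\tau B_{0j},\,\tau B_{1j},\,1-\tau B_{2j}).
\end{equation}
We assume that
\begin{equation}\label{tass}
\max(A_{1j},B_{1j})<\min(A_{2j},B_{2j})\ \text{ for all }j,\qquad \sum_j\pi_j(A_{1j}-B_{1j})\ne0 .
\end{equation}
The first condition is (\ref{S}), and $\underline h$, $\bar h$ and $\B$ can be chosen independent of $\tau$.

Two consecutive observations can reveal a loss of order $\tau^2$ only, so we use blocks with length of order $1/\tau$. In the component model, a sum of the test functions $s$ over the first half of a block predicts the realized variance of the second half. We show that no competitor close to the model can have this property.

\subsection{A constraint on all competitors}

Let $N\to\infty$ along a sequence. For each $N$, let $h_1,\dots,h_N$ be nonrandom points of $\B$; in this section the index of $h$ is time. Let $s_1,\dots,s_N$ be functions bounded by $C$ such that $s_t$ satisfies (\ref{probe}) with $h=h_t$. Let $m_N$ be any constant. Put
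\[
X_N=\frac1{\sqrt N}\sum_{t=1}^N\psi_{h_t}(y_t),\quad
U_N=\frac1{\sqrt N}\sum_{t=1}^Ns_t(y_t),\quad
W_N=\frac1{\sqrt N}\Big(\sum_{t=N+1}^{2N}y_t^2-m_N\Big).
\]

\begin{proposition}\label{orth}
Suppose that $(X_N,U_N,W_N)\Rightarrow(X,U,W)$ under some laws $Q_N\in\G_{2N}$, and that $X$ is integrable with $EX=0$. Then $EU^2<\infty$ and $E(U|W)=0$.
\end{proposition}

\begin{proof}
We use the representation (\ref{rival}) and write $\Pi_t=\Pi_{h_t}(V_t)$. Sums over $t$ run from $1$ to $N$.

\emph{Step 1: the variances stay near the prescribed levels.} By (\ref{psi}), $M_N=X_N-N^{-1/2}\sum_t\Pi_t$ is a normalized sum of bounded martingale differences for the filtration $\sigma(\mathbf c,\eps_1,\dots,\eps_t)$. It is centered and bounded in $L^2$. Every subsequential limit $(X,M)$ of $(X_N,M_N)$ thus satisfies $X\ge M$ and $EX=EM=0$. So $X=M$, and
\begin{equation}\label{st1}
\sum_t\Pi_t=o_P(\sqrt N),\qquad \#\{t\le N:V_t\notin\mathcal J\}=o_P(\sqrt N).
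\end{equation}

\emph{Step 2: few returns have a large influence.} Put $x_t=\eps_t^2$ and $R=\sum_{t=N+1}^{2N}y_t^2$. Given $\mathbf c$, the sum $R=R(x)$ is a polynomial in $x_1,\dots,x_{2N}$ with nonnegative coefficients, and it is affine in each variable. By the chain rule,
\[
\frac{\partial R}{\partial x_t}=V_tL_t,\qquad L_t=1_{\{t>N\}}+\sum_{k=t+1}^{2N}c_{kt}x_kL_k .
\]
Given $\mathbf c$, the factor $V_t$ depends only on innovations before $t$, and $L_t$ only on innovations after $t$. Let $\lambda_t=\min(1,L_t/\sqrt N)$. We claim that
\begin{equation}\label{st2}
\sum_t\lambda_t^2=o_P(\sqrt N).
\end{equation}

Fix $r\in(0,1)$. Let $J_t$ be the indicator of $\sum_{t<k\le N}\lambda_k^2<r\sqrt N$, and let $\Sigma=\sum_tJ_t\lambda_t^2$. Then $\Sigma\le r\sqrt N+1$. Moreover $\Sigma\ge r\sqrt N$ whenever $\sum_t\lambda_t^2\ge r\sqrt N$. So it suffices to show that $\Sigma=o_P(\sqrt N)$.

Put $\theta_t=N^{-1/4}J_t\lambda_t$ for $t\le N$, $\theta_t=0$ for $t>N$, and $x_t'=(1+\theta_t)x_t$. By backward induction, $\theta_t$ is a function of $\mathbf c$ and $x'_{t+1},\dots,x'_{2N}$. The chain rule for KL, applied backward in time, and (\ref{kl}) give
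\[
\KL\big(\mathrm{law}(\mathbf c,x')\,\|\,\mathrm{law}(\mathbf c,x)\big)\le CE\sum_t\theta_t^2\le C.
\]
For any event $A$ we have the entropy inequality $P'(A)\log(1/P(A))\le\KL(P'\|P)+\log2$. Hence tightness of $W_N=(R(x)-m_N)/\sqrt N$ implies tightness of $(R(x')-m_N)/\sqrt N$. So $R(x')-R(x)=O_P(\sqrt N)$.

On the other hand, $x'\ge x$ and the coefficients of $R$ are nonnegative. Therefore
\[
R(x')-R(x)\ge\sum_t\theta_tx_tV_tL_t
\ge cN^{1/4}\Big(\sum_tJ_t\lambda_t^2\min(x_t,1)-\#\{t\le N:V_t\notin\mathcal J\}\Big).
\]
The last sum equals $\Sigma\cdot E\min(x_1,1)$ plus a backward martingale with variance at most $E\Sigma\le2\sqrt N$. With (\ref{st1}) we obtain $\Sigma=O_P(N^{1/4})+o_P(\sqrt N)$. This proves (\ref{st2}).

\emph{Step 3: orthogonality.} Keep $r$ and $J_t$, and let $I_t$ be the indicator of $\sum_{k<t}\Pi_k<r\sqrt N$. Put
\[
\zeta_t=s_t(y_t)-\int s_tf_{V_t}\,dy,\qquad U_N'=N^{-1/2}\sum_tI_tJ_t\zeta_t .
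\]
By (\ref{probe}), (\ref{st1}) and (\ref{st2}), $U_N'-U_N\to0$ in probability. Since $I_t$ decreases and $J_t$ increases in $t$, the set $\{t:I_tJ_t=1\}$ is an interval. Thus $|U_N'|\le2N^{-1/2}\max_k|\zeta_1+\dots+\zeta_k|$, which is bounded in $L^2$ by Doob's inequality. It follows that $EU^2<\infty$, and that
\[
E\,U_N'\varphi(W_N)\to E\,U\varphi(W)
\]
for every smooth $\varphi$ with compact support.

Fix $t\le N$, and let $E_t$ be the expectation over $\eps_t$ with $\mathbf c$ and all other innovations held fixed. None of $I_t$, $J_t$, $V_t$, $L_t$ depends on $\eps_t$. Moreover $W_N=w+\beta\eps_t^2$, where $w$ and $\beta=V_tL_t/\sqrt N$ do not depend on $\eps_t$. We have $E_t\zeta_t=0$, and $|E_t\zeta_t\eps_t^2|\le C\Pi_t$ by (\ref{probe}).

If $V_t\in\mathcal J$ and $L_t\le\sqrt N$, then $\beta\le C\lambda_t$. A second order Taylor expansion of $\varphi$ at $w$, with $E\eps_t^4<\infty$, gives
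\[
|E_t\zeta_t\varphi(W_N)|\le C(\Pi_t+\lambda_t^2).
\]
Otherwise $\Pi_t\ge c$ or $\lambda_t=1$, and the same bound holds because $\zeta_t$ and $\varphi$ are bounded. Summing over $t$,
\[
|E\,U_N'\varphi(W_N)|\le\frac C{\sqrt N}\,E\sum_t(I_t\Pi_t+J_t\lambda_t^2)\le C(r+N^{-1/2}),
\]
where $C$ does not depend on $r$. Letting $N\to\infty$ and then $r\to0$ gives $E\,U\varphi(W)=0$.
\end{proof}

\subsection{Fluctuations of the component model}

For the family (\ref{tfam}) we have $g_j(y,v)=v+\tau G_j(y,v)$, where
\[
G_j(y,v)=w_j(y)(A_{0j}+A_{1j}y^2-A_{2j}v)+(1-w_j(y))(B_{0j}+B_{1j}y^2-B_{2j}v).
\]
For a vector $x\in(0,\infty)^K$ put $F(x,i,e)=(G_j(e\sqrt{x_i},x_j))_{j\le K}$ and $\bar F(x)=\sum_i\pi_iEF(x,i,\eps_1)$. Then $H_{t+1}=H_t+\tau F(H_t,Z_t,\eps_t)$. For $h_1\in\B$ define the \emph{mean path} and the accumulated noise by
\[
h_{t+1}=h_t+\tau\bar F(h_t),\qquad S_t=\sum_{k<t}\xi_k,\qquad \xi_k=F(h_k,Z_k,\eps_k)-\bar F(h_k).
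\]
Part (a) of the next lemma is the usual averaging estimate of stochastic approximation \cite{bmp}, in the form that we need.

\begin{lemma}\label{avg}
(a) The mean path stays in $\B$. Start the model from any $H_1\in[\underline h,\infty)^K$ and any law of $Z_1$. Then, for $t\le2/\tau$,
\[
\|S_t\|_2\le C\sqrt t,\qquad \|H_t-h_t-\tau S_t\|_2\le C(|H_1-h_1|+\tau^2t^{3/2}).
\]
In particular $\|H_t-h_t\|_2\le C(|H_1-h_1|+\sqrt\tau)$.

(b) With the original initial value, $\sup_tE\,\mathrm{dist}(H_t,\B)^2\le C\tau$ for small $\tau$.
\end{lemma}

\begin{proof}
(a) The coordinate $h_{t+1,j}$ lies between $\check a_{0j}+\check a_{2j}h_{t,j}$ and $\hat a_{0j}+(\hat a_{1j}+\hat a_{2j})\max_ih_{t,i}$. So the path stays in $\B$. Likewise $H_{t,j}\ge\underline h$.

The chain mixes geometrically, so $|E\,\xi_k\cdot\xi_l|\le C\varrho^{|k-l|}$ for some $\varrho<1$. This gives the bound on $S_t$.

Since $|\partial_vw_j(e\sqrt v)|\le C/v$, we have
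\[
|F(H,i,e)-F(h,i,e)|\le C(1+e^2)|H-h|\qquad\text{for }h\in\B,\ H\in[\underline h,\infty)^K .
\]
As $\eps_t$ is independent of $H_t$, the numbers $e_t=\|H_t-h_t-\tau S_t\|_2$ satisfy $e_{t+1}\le(1+C\tau)e_t+C\tau^2\sqrt t$. Iteration gives the claim.

(b) Use (\ref{dom}) and put $Y_t=\hat H_t-E(\hat H_t|Z)$. Then
\[
Y_{t+1}=M_tY_t+(\eps_t^2-1)\hat H_{t,Z_t}(\hat a_{11},\dots,\hat a_{1K})',
\]
where $M_t$ is a nonnegative matrix determined by $Z_t$ with row sums at most $1-c\tau$. Given $Z$, the last terms are martingale differences, and $\hat a_{1j}\le C\tau$. So $v_t=\max_jE(Y_{t,j}^2|Z)$ satisfies $v_t\le C\tau(\bar h^2+\max_{k<t}v_k)$. By induction $v_t\le C\tau$ for small $\tau$. Finally, $\underline h\le H_{t,j}\le\bar h+Y_{t,j}$.
\end{proof}

\subsection{The order of the loss}

\begin{theorem}\label{pers}
For the family (\ref{tfam}), under (\ref{tass}) and for all sufficiently small $\tau$,
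\[
c\,\tau\le\Delta\le C\tau .
\]
Moreover there is a pure switching model $Q$ with $\limsup_nD_n(Q)\le C\tau$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} For $x\in\B$ put
\[
\Gamma_x(y)=\sum_{i,j}\pi_i\pi_jf_{x_i}(y)G_j(y,x_j).
\]
The sum $\sum_j\pi_jG_j(y,x_j)$ is a polynomial in $y^2$ plus an odd analytic function of $|y|$. The latter, divided by $y^2$, tends to $\sum_j\pi_j(A_{1j}-B_{1j})\ne0$ as $y\to\infty$. So each $\Gamma_x$ has a cusp, and Lemma \ref{test} applies to this family.

Let $N=\lfloor\eta/\tau\rfloor$, where $\eta\in(0,1]$ is fixed below; until then no constant depends on $\eta$. We work under $P_{2N}^{\alpha,h_1}$ with $h_1\in\B$. Let $h_t$ be the mean path, let $s_t=s_{h_t,\Gamma_{h_t}}$, and let $m_N=\sum_{t=N+1}^{2N}\sum_j\pi_jh_{t,j}$. These choices define $X_N$, $U_N$ and $W_N$. All estimates below are uniform in $(\alpha,h_1)$.

By Lemma \ref{avg}(a), $E\,\Pi_{h_t}(H_{t,Z_t})\le CE|H_t-h_t|^2\le C\tau$. So $X_N$ is a centered variable bounded in $L^2$, plus a term that tends to zero in $L^1$. Every limit in law of $X_N$ therefore has mean zero.

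Next put
\[
U_N^0=\frac1{\sqrt N}\sum_{t=1}^Ns_t\big(\eps_th_{t,Z_t}^{1/2}\big),\qquad
W_N^0=\frac1{\sqrt N}\Big(\sum_{t=N+1}^{2N}(h_{t,Z_t}+\tau S_{t,Z_t})\eps_t^2-m_N\Big).
\]
Given $Z$, the summands of $U_N^0$ are independent and bounded, and they are centered by (\ref{probe}). So $\|U_N^0\|_4\le C$.

The $t$-th summands of $U_N$ and $U_N^0$ differ by at most $C|\eps_t||H_t-h_t|$. Given $Z$ and the earlier innovations, this difference has mean at most $C|H_t-h_t|^2$ in absolute value, by (\ref{probe}). Hence $\|U_N-U_N^0\|_1\le CN^{-1/2}$. Geometric mixing and Lemma \ref{avg}(a) also give
\[
\|W_N^0\|_2\le C,\qquad\|W_N-W_N^0\|_2\le C(\tau N)^2\le C\eta^2 .
\]

For $k\le N$, the innovation $\eps_k$ enters $W_N^0$ only through the term $\xi_k$ of $S_t$. Conditioning on $Z$, we find
\[
E\,U_N^0W_N^0=\frac\tau N\sum_{k=1}^N\sum_{t=N+1}^{2N}E\,\kappa_k(Z_k,Z_t),\qquad
\kappa_k(i,j)=\int s_k(y)f_{h_{k,i}}(y)G_j(y,h_{k,j})\,dy .
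\]
The $\kappa_k$ are uniformly bounded and $\sum_{i,j}\pi_i\pi_j\kappa_k(i,j)=\int s_k\Gamma_{h_k}dy=1$. Also $P(Z_k=i,Z_t=j)=\pi_i\pi_j+O(\varrho^k+\varrho^{t-k})$. Hence $E\,U_N^0W_N^0=\tau N+O(\tau)$, and
\[
E\,U_N^0W_N\ge\eta-C\eta^2-C\tau .
\]
Now fix $\eta$ so that $C\eta\le1/2$.

We claim that, for small $\tau$, the total variation distance from $P_{2N}^{\alpha,h_1}$ to $\G_{2N}$ is bounded below, uniformly in $\alpha$ and $h_1\in\B$. If not, it tends to zero along some sequence of $\tau\to0$, states $(\alpha,h_1)$ and laws $Q_N\in\G_{2N}$. Along a subsequence, $(X_N,U_N,W_N)\Rightarrow(X,U,W)$ under the component model, and so also under $Q_N$. We have $EX=0$ and $EW^2<\infty$. The products $U_N^0W_N$ are bounded in $L^{4/3}$, so $E\,UW\ge\eta/2$. But Proposition \ref{orth} gives $E\,UW=0$. This contradiction proves the claim, and Remark \ref{block} yields $\Delta\ge c/N\ge c\tau$.

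\emph{Upper bound.} Now let $N=\lfloor1/\tau\rfloor$, and let $\mathcal L=\B\cap\sqrt\tau\,\mathbb Z^K$. For $l\in\mathcal L$ let $h_t(l)$ be the mean path started at $l$. The competitor uses a copy of $\{Z_t\}$ and an independent Markov chain of labels $l_0,l_1,\ldots\in\mathcal L$. The label $l_0$ is a grid point nearest to $H_1$. The transition probabilities are proportional to
\[
\exp\big(-|l_{k+1}-h_{N+1}(l_k)|/\sqrt\tau\big),
\]
and the normalizing sums are at most $C$. At time $kN+t$, $1\le t\le N$, the variance in regime $j$ is $h_{t,j}(l_k)$. The regime, the label and the position in the block form a finite Markov chain. Let $q$ be the resulting density of $n$ observations.

Under the true model let $l_k^*$ be a grid point nearest to $H_{kN+1}$, with $l_0^*=l_0$, and put $\tilde H_{kN+t}=h_t(l_k^*)$. These are functions of the past data. Lemma \ref{avg}(b) gives $\|H_{kN+1}-l_k^*\|_2\le C\sqrt\tau$. Lemma \ref{avg}(a), applied conditionally at the start of each block, then gives
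\[
\|H_t-\tilde H_t\|_2\le C\sqrt\tau,\qquad E|l_{k+1}^*-h_{N+1}(l_k^*)|\le C\sqrt\tau .
\]
Keep only the label sequence $l^*$ in the mixture that defines $q$. This gives $q\ge\mathrm{pr}(l^*)\,\tilde q$, where $\mathrm{pr}$ is the law of the labels used up to time $n$ and $\tilde q$ is as in (\ref{comp}). Therefore
\[
\KL(p\|q)\le\KL(p\|\tilde q)-E\log\mathrm{pr}(l^*)\le Cn\tau+C(n/N+1).
\]
Finally, mix the transition matrix of the finite chain with the uniform one, with weights $1-\tau$ and $\tau$, and start it from its stationary law. This is a pure switching model. Its density is at least $(1-\tau)^nq$ times a positive number that does not depend on $n$. So the asymptotic loss per observation increases by at most $-\log(1-\tau)$.
\end{proof}

\begin{remark}
The lower bounds on the logarithmic loss use only that the forecast of each block, given the earlier data, lies in $\G_m$. They remain valid if the competitor is chosen and estimated afresh, by any method, at the start of every block. The block length is $m=2$ in Theorems \ref{gap} and \ref{weak}, and $m=2\lfloor\eta/\tau\rfloor$ in Theorem \ref{pers}.
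\end{remark}

\section{Applications}

Three parameter sets with $K=2$ are reported in \cite{ara}: a simulation design, and posterior means for DJIA and S\&P500 returns. They give the following values.

\begin{center}
\begin{tabular}{lcccc}
\hline
&\multicolumn{2}{c}{$\hat a_{1j}+\hat a_{2j}$}&\multicolumn{2}{c}{$a_{1j}-b_{1j}$}\\
&$j=1$&$j=2$&$j=1$&$j=2$\\
\hline
Simulation&0.950&0.350&0.450&0.050\\
DJIA&0.928&0.630&0.345&0.204\\
S\&P500&0.961&0.564&0.323&0.163\\
\hline
\end{tabular}
\end{center}

In each case (\ref{S}) holds, so the second moment is bounded, and the components differ. By Theorem \ref{gap}, the predictive distributions of these three models cannot be approached by Gaussian MS-GARCH models with exogenous switching, whatever the number of regimes or lags. This is a statement about the fitted models. It does not assert that they generate the index returns.

\section{Conclusion}

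When the second moment is bounded and the innovation law is shared, exogenous GARCH regimes cannot replace a second component in density forecasting. Under the stability and nondegeneracy conditions of Theorems \ref{weak} and \ref{pers}, the least loss has order $\delta^2$ for nearly equal components and order $\tau$ for persistent volatility. In the second case every competitor loses a fixed amount of logarithmic score over each memory length. For stationary data, variance forecasts based on past squares can be imitated by Gaussian switching alone, so they cannot establish the need for components.

We have not determined the constants in the two limits, nor the order when $\delta$ and $\tau$ tend to zero together. Competitors with leverage terms, with transition probabilities driven by past returns, or with innovations that are not a scale mixture of $f$ are not covered.

\end{document}
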